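# Global optimization and storage: the trade-off for maxima of polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the number of function evaluations needed for global minimization depends on the data kept between evaluations. The objective is the maximum of $N$ unknown polynomials on $[0,1]^n$, $n\ge2$, of degree at most a fixed $d\ge2$ and with integer coefficients bounded by $N^d$. Computation between evaluations is not charged. If all polynomials encountered are stored, $N+2$ evaluations suffice. We prove that with $M\le N$ bits of storage, and any accuracy between $N^{-d}$ and $1/2$, the worst-case number of evaluations is

$$M\,(N/M)^{(1\pm\delta)n}\,(n\log N)^{\pm Cn},$$

where $\delta>0$ is arbitrarily small and $C$ depends only on $d$ and $\delta$. The lower bound holds for all randomized methods, including simulated annealing with local search, and already for quadratics. The upper bound uses exact function values and requires $M\ge(n\log N)^C$.

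**keywords:** global optimization, minimax problems, storage, simulated annealing, oracle complexity.

## 1. INTRODUCTION

Let $S=[0,1]^n$. We wish to minimize a function $f:S\to\mathbb R$ that can be inspected only by evaluating it. Throughout, $n\ge2$, $N\ge4$ and $d\ge2$ are integers, logarithms have base 2, and $L=n\log N$.

**Definition 1.1:** A *piece* is a polynomial in $n$ variables of degree at most $d$, with integer coefficients of absolute value at most $N^d$. An *instance* is a nonempty set $P$ of at most $N$ pieces. Its objective function is

$$f(x)=\max_{p\in P}p(x). \tag{1.1}$$

A piece $p\in P$ is *active* at $x$ if $p(x)=f(x)$. □

**Definition 1.2:** A point $x\in S$ is *$\varepsilon$-minimal* if $f(x)\le\min_S f+\varepsilon$. □

Such functions arise in minimizing the worst of $N$ scenario costs, or the largest violation of $N$ polynomial constraints. They can be highly multimodal: $29n$ quadratics suffice to create $30^n$ local minima.

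Global minimization methods treat their past in two ways.

– Some methods keep an archive that grows during the run. Examples are Multi Level Single Linkage (Rinnooy Kan & Timmer [1987]) and the exchange method (Blankenship & Falk [1976]).

– Other methods keep little more than a current point. Simulated annealing is the main example.

Dekkers & Aarts [1988] made this difference their principal argument for continuous simulated annealing. They pointed out that an archive becomes unmanageable in high dimension, whereas the storage of annealing stays negligible. They also warned that annealing might then converge slowly. This leaves open whether the slowness is a defect of one algorithm or the unavoidable price of a small store.

We answer this question for the functions (1.1). With $M$ bits of storage, the best possible number $T$ of evaluations obeys the law

$$T\approx N^n/M^{\,n-1}. \tag{1.2}$$

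Here $M$ ranges from a power of $L$ up to $N$. The sign $\approx$ hides a factor $L^{O(n)}$ and an arbitrarily small power of $(N/M)^n$, and computation between evaluations is free. Theorem 2.1 is the precise statement. Roughly, giving up the archive raises the number of evaluations to its $n$-th power.

Section 2 contains the model, the main theorem and the lower bound. Section 3 gives an algorithm that matches the bound. Section 4 draws the consequences for particular amounts of storage, and Section 5 discusses the limits of the results.

## 2. BOUNDED STORAGE: THEORY

### 2.1 *Earlier Work*

For convex problems it has long been known that the cutting planes of Kelley [1960] need not all be kept (Topkis [1970]). Woodworth & Srebro [2019] asked how little storage suffices. The answers fall into two groups.

– Marsden, Sharan, Sidford & Valiant [2022] showed that the optimal number of evaluations in convex minimization requires storage superlinear in $n$. Stronger bounds were given by Blanchard, Zhang & Jaillet [2023], Chen & Peng [2023] and Menart, Nikolov & Shamir [2026].

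– For convex feasibility, Blanchard [2024] showed that small storage can force a polynomial, instead of logarithmic, dependence on $1/\varepsilon$. Yu & Blanchard [2026] treat the regime of very high accuracy.

In these convex problems, storage polynomial in $n$ and $\log(1/\varepsilon)$ removes the penalty. In (1.2) the penalty lasts until the store holds about as many bits as there are pieces. Exponential penalties are also known for learning from random examples (Raz [2016]), where the algorithm does not choose its data. Search with hidden constraints, without a bound on storage, was studied by Bei, Chen & Zhang [2013].

Several ideas in our proofs are borrowed.

– Cutting a run into intervals and summing over their possible initial states is due to Borodin & Cook [1982]. Nested intervals are used by Beame, Beck & Impagliazzo [2012].

– Blanchard [2024] combines nested intervals with layers of constraints, of which only the first violated one is shown. This is the closest predecessor of our lower bound.

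– Lemma 2.1 is essentially a result of Bárány, Harcos, Pach & Tardos [2001].

– The algorithm draws on hierarchical cuttings (Chazelle [1993]) and on the sampling of constraints (Clarkson [1995]). Those methods have the list of constraints at hand, whereas here it is hidden and too long to store.

– Lemma 3.2 joins the symmetry argument of Kane, Lovett, Moran & Zhang [2017] to bases of maximal volume, as used by Awerbuch & Kleinberg [2008].

### 2.2 *The Mathematical Model and the Main Theorem*

**Definition 2.1:** The *value answer* at $x$ is the exact number $f(x)$. The *full answer* at $x$ is the set of all pieces active at $x$. □

The full answer determines $f$ in a neighbourhood of $x$. It therefore contains the value and all derivative information.

**Definition 2.2:** An *algorithm with storage $M$ and $T$ evaluations* has states $\sigma_t\in\{0,1\}^M$ and a random input $\omega$ that is independent of the instance. It starts in a state $\sigma_0(\omega)$, and for $t=1,\dots,T$ it computes

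$$x_t=\varphi_t(\sigma_{t-1},\omega)\in S,\qquad \sigma_t=\psi_t(\sigma_{t-1},\text{answer at }x_t,\omega). \tag{2.1}$$

Its result is $x_T$. The maps $\varphi_t,\psi_t$ are arbitrary measurable maps, which may depend on $n,N,d,M$ and $\varepsilon$. □

Thus a cooling schedule that is fixed in advance costs no storage, and neither do random numbers.

**Theorem 2.1:** *For every $d\ge2$ and $0<\delta<1$ there is a constant $C$ such that the following holds for all $n\ge2$, $N\ge4$ and $N^{-d}\le\varepsilon\le\frac12$, with $\Lambda=(n\log N)^C$.*

*(i) Let $1\le M\le N$. If an algorithm with storage $M$ and full answers finds an $\varepsilon$-minimal point of every instance with probability at least $\frac12$, then*

$$T\ \ge\ \Lambda^{-n}\,M\,(N/M)^{(1-\delta)n}. \tag{2.2}$$

*This remains true if all pieces are required to be concave quadratics.*

*(ii) Let $\Lambda\le M\le N$. There is an algorithm with storage $M$ and value answers that finds an $\varepsilon$-minimal point of every instance with probability at least $\frac34$, and has*

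$$T\ \le\ \Lambda^{n}\,M\,(N/M)^{(1+\delta)n}. \tag{2.3}$$

*It uses $\omega$ only to choose its initial state.*

Both statements remain true when $C$ is increased, so they can be proved separately. The rest of this section proves (i).

### 2.3 *Construction of Hard Instances*

The candidate minima will be the points of a grid. Most of them are spoiled by thin ridges, arranged in layers of decreasing height. A ridge can be seen only near a grid point that avoids all higher ridges. To keep the number of ridges small, we need short integer normals in general position.

**Lemma 2.1:** *Let $J$ be prime and $A=\lfloor2J^{1-1/n}\rfloor$. There are nonzero vectors $a_1,\dots,a_J\in\mathbb Z^n$ with $\|a_\tau\|_\infty\le A$ such that every nonzero $v\in\mathbb Z^n$ is orthogonal to at most $n-1$ of them.*

**Proof:** Let $\gamma$ be the largest integer with $\gamma^n<J$. Then $\gamma\ge J^{1/n}/2$. Divide $[0,J)^n$ into $\gamma^n$ equal cubes.

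Fix $\tau$, and reduce the $J$ vectors $c(1,\tau,\dots,\tau^{n-1})$, $0\le c<J$, modulo $J$. Two of them lie in the same cube. Their difference $a_\tau$ has norm at most $A$, and modulo $J$ it is a nonzero multiple of $(1,\tau,\dots,\tau^{n-1})$.

We may assume that the coordinates of $v$ have no common divisor. Then $\sum_i v_i\xi^{i-1}$ is a nonzero polynomial modulo $J$, of degree at most $n-1$. Every $\tau$ with $\langle a_\tau,v\rangle=0$ is a root of it. □

Take integers $\ell\ge5$, $m\ge1$, $G\ge2$, $D\ge0$ and a prime $J$. Put

$$R=2^{\ell-4},\quad H=D+1,\quad \ell_1=\dots=\ell_D=\ell,\quad \ell_H=\log(32m),\quad \lambda=\sum_{j=1}^H\ell_j.$$

We assume that

$$2^\lambda\le G^n/32,\qquad J\ge16nRmL,\qquad 17nAGL\le N. \tag{2.4}$$

In particular $G\le N$ and $H\le\lambda\le L$.

Let $X=\{0,\dots,G-1\}^n$. A *plane* is a pair $(\tau,w)$ such that $\langle a_\tau,z\rangle=w$ for some $z\in X$, and it *contains* all such $z$. There are at most $nAG$ planes for each $\tau$. Every point lies in exactly $J$ planes. By Lemma 2.1, two distinct points share at most $n-1$ planes.

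**Definition 2.3:** Independently for every plane and every $j\in\{1,\dots,H\}$, put the plane in *layer $j$* with probability $1-2^{-\ell_j/J}$.

A point $z\in X$ *passes* layer $j$ if no plane of that layer contains it. It *reaches* layer $j$ if it passes layers $1,\dots,j-1$. It is a *survivor* if it passes all layers.

The *report* of $z$ either states that $z$ is a survivor, or gives the first layer that $z$ does not pass, together with the planes of that layer that contain $z$. □

For $x\in S$ write $y=(G-1)x$, and let $z(x)$ be a point of $X$ nearest to $y$, with a fixed rule for ties. Let $P$ consist of the *masks*

$$8H^2nA\,(y_i-\kappa)(\kappa+1-y_i),\qquad 1\le i\le n,\quad \kappa=0,\dots,G-2, \tag{2.5}$$

and, for every $j$ and every plane $(\tau,w)$ of layer $j$, the *ridge*

$$H+1-j-4H\big(\langle a_\tau,y\rangle-w\big)^2. \tag{2.6}$$

These are concave quadratics in $x$. Their coefficients are integers of absolute value at most $16(HnAG)^2\le N^2$, so they are pieces. Let $f$ be their maximum.

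**Lemma 2.2:** *(a) We have $f\ge0$, and $f(x)=0$ if $y$ is a survivor. If $z(x)$ is not a survivor, then $f(x)\ge\frac34$.*

*(b) The full answer at $x$ is determined by $x$ and the report of $z(x)$.*

**Proof:** Put $z=z(x)$ and $u=\|y-z\|_\infty\le\frac12$. The largest mask has the value $8H^2nA\,u(1-u)\ge0$.

If $u>1/(4HnA)$, this value exceeds $H$, and no ridge exceeds $H$. Then $f(x)>1$, and the active pieces are masks determined by $x$.

Otherwise $|\langle a_\tau,y-z\rangle|\le1/(4H)$ for all $\tau$. A ridge whose plane does not contain $z$ has a value of at most $H-4H(\frac34)^2<0$, so it is not active. A ridge of layer $j$ whose plane contains $z$ has a value in $[H+\frac34-j,\ H+1-j]$. Hence the only ridges that can be active are those in the report of $z$. Both assertions follow. □

**Lemma 2.3:** *With probability at least $\frac78$, we have $|P|\le N$ and a survivor exists.*

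**Proof:** Since $1-2^{-u}\le u$, the expected number of ridges is at most $nAG\lambda\le nAGL$. By Markov's inequality, the number exceeds $16nAGL$ with probability at most $\frac1{16}$. There are fewer than $nG$ masks, so otherwise $|P|\le N$.

Let $Y$ be the number of survivors. Then $\mathbb EY=G^n2^{-\lambda}\ge32$. At least $2J-n$ planes contain one or both of two distinct points. So both points survive with probability at most

$$2^{-2\lambda}\,2^{n\lambda/J}\le2^{-2\lambda}\,2^{1/32}\le2^{-2\lambda}\big(1+\tfrac1{32}\big).$$

Thus $\operatorname{Var}Y\le\mathbb EY+(\mathbb EY)^2/32$, and Chebyshev's inequality gives $\Pr\{Y=0\}\le\frac1{16}$. □

### 2.4 *Proof of the Lower Bound*

We first show that a procedure with no prior knowledge of a layer passes it, for a while, hardly more often than by chance.

**Lemma 2.4:** *Fix $j\le H$ and a deterministic procedure that adaptively asks for reports of grid points. Let $z_1,z_2,\dots$ be the distinct points asked that reach layer $j$, in order of first appearance. For every $I\subset\{1,\dots,Rm\}$,*

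$$\Pr\{z_i\text{ exists and passes layer }j\text{ for all }i\in I\}\le\big(2^{1-\ell_j}\big)^{|I|}. \tag{2.7}$$

**Proof:** Condition on all layers other than $j$. When $z_i$ first appears, reveal for each of its $J$ planes whether it belongs to layer $j$.

All reports given before that moment are determined by the other layers and by what was revealed for $z_1,\dots,z_{i-1}$. The same data therefore determine whether $z_i$ exists and which point it is. At most $(n-1)(i-1)\le nRm$ planes through $z_i$ have been revealed earlier. The remaining ones are still independent and have their original distribution.

The conditional probability that $z_i$ passes is thus at most

$$2^{-\ell_j(1-nRm/J)}\le2^{1-\ell_j},$$

because $nRm\ell_j\le nRmL\le J$. Successive conditioning gives (2.7). □

**Theorem 2.2:** *Assume (2.4), and assume that $D=0$ or $m\ge M+2L+4$. Then every algorithm as in Theorem 2.1(i) has $T\ge mR^D$.*

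**Proof:** Suppose that $T<mR^D$. By (2.4), $T\le G^n\le2^L$. Run the algorithm on the random set $P$, extending the maps $\psi_t$ arbitrarily to answers with more than $N$ pieces. Fix $\omega$. We say that the algorithm *asks* $z(x_t)$ at time $t$.

For a time $t$ and a state $\sigma$, the *continuation* $(t,\sigma)$ consists of steps $t,\dots,T$ of (2.1), started from $\sigma_{t-1}=\sigma$. It is defined whether or not the actual run visits that state. By Lemma 2.2(b), each continuation is a procedure of the kind considered in Lemma 2.4.

For $1\le j\le D$, consider the first $Rm$ distinct points asked by the continuation that reach layer $j$, or all of them if there are fewer. Call the triple $(t,\sigma,j)$ *bad* if at least $m$ of these points pass layer $j$. By (2.7), this has probability at most

$$\binom{Rm}{m}2^{(1-\ell)m}\le\big(eR\,2^{1-\ell}\big)^m=(e/8)^m\le2^{-m}.$$

There are $T2^MD\le2^{M+2L}$ triples, and none if $D=0$. Hence, with probability at least $\frac{15}{16}$, no triple is bad.

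*Claim.* Suppose that no triple is bad, and let $0\le j\le D$. If the actual run asks, during some time interval, at least $m$ distinct points that pass layers $1,\dots,j$, then that interval contains at least $mR^j$ steps.

For $j=0$ this is clear. Let $j\ge1$, and let the interval begin at time $t$. On this interval the actual run is an initial part of the continuation $(t,\sigma_{t-1})$. It must ask more than $Rm$ distinct points that reach layer $j$, for otherwise $(t,\sigma_{t-1},j)$ would be bad.

Order these points by their first appearance within the interval. Cut the interval just after the first appearances of points number $m,2m,\dots,Rm$. This gives $R$ disjoint subintervals, each with at least $m$ distinct points that pass layers $1,\dots,j-1$. By induction each subinterval has at least $mR^{j-1}$ steps. The claim follows.

Since $T<mR^D$, the claim shows that, if no triple is bad, fewer than $m$ distinct points of the whole run reach layer $H$. Now apply Lemma 2.4 to the whole run, with $j=H$. The probability that one of the first $m$ such points passes layer $H$ is at most $m\cdot2/(32m)=\frac1{16}$.

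So the run asks a survivor with probability at most $\frac18$. This holds for each $\omega$, and hence also for random $\omega$.

On the event of Lemma 2.3, however, $P$ is an instance with minimum 0. By Lemma 2.2(a), an $\varepsilon$-minimal result $x_T$ then has a survivor as $z(x_T)$. So the run asks a survivor with probability at least $\frac78\cdot\frac12>\frac18$, a contradiction. □

**Proof of Theorem 2.1(i):** Take $\ell=\lceil4/\delta\rceil+1$ and put $K=2^{22}RL^6$. Since $L\ge4$, we can choose $C$ such that $\Lambda\ge K^2$.

*Case 1: $N\ge KM$.* Let $m=M+\lceil2L\rceil+4$, so that $M<m\le4ML$. By Bertrand's postulate there is a prime $J$ between $16nRmL$ and $64nRmL$. Using $n\le L$, we get

$$J\le256RL^3M,\qquad A\le512RL^3M^{1-1/n},\qquad17nAL\le2^{14}RL^5M^{1-1/n}.$$

Let $G=\lfloor N/(17nAL)\rfloor$. Then $G\ge2^7LM^{1/n}\cdot N/(KM)$. Since $n\ge2$, it follows that

$$\frac{G^n}{2^{10}m}\ge\Big(\frac N{KM}\Big)^n\ge1. \tag{2.8}$$

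Let $D\ge0$ be the largest integer for which $2^{\ell D}$ does not exceed the left side of (2.8). Then (2.4) holds. Moreover $R^{D+1}=(2^{\ell(D+1)})^{1-4/\ell}$ and $4/\ell\le\delta$. Theorem 2.2 gives

$$T\ge mR^D\ge\frac MR\Big(\frac N{KM}\Big)^{(1-\delta)n},$$

which implies (2.2).

*Case 2: $N<KM$.* The right side of (2.2) is now at most $MK^{-n}\le N/K$. If $N<K$, there is nothing to prove. Otherwise choose $m,J,G$ as in Case 1, with $\lfloor N/K\rfloor$ in place of $M$, and take $D=0$. Then (2.4) holds, and Theorem 2.2 gives $T\ge m>N/K$. □

## 3. BOUNDED STORAGE: THE ALGORITHM

### 3.1 *Active Pieces and the Exchange Method*

Let $\nu=\binom{n+d}{d}$ be the dimension of the space of polynomials of degree at most $d$.

**Lemma 3.1:** *For every $x\in S$ there is a rational point $x^*\in S$, independent of the instance, such that the value $f(x^*)$ identifies a piece that is active at $x$.*

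**Proof:** There are finitely many pieces. So all strict inequalities $p(x)<q(x)$ between pieces persist in some neighbourhood of $x$. Two distinct pieces agree only on a closed nowhere dense set. The neighbourhood therefore contains a rational point $x^*\in S$ at which all pieces have different values.

Exactly one piece $p$ has $p(x^*)=f(x^*)$, and it belongs to $P$. No $q\in P$ has $q(x)>p(x)$, since that inequality would persist at $x^*$. □

From now on, one evaluation yields an active piece at a point of our choice. This piece depends only on the point and the instance.

The classical exchange method now runs as follows. Keep the set $F$ of all pieces found. Let $x$ minimize $\max_{p\in F}p$ over $S$, taking any point at the start, and obtain an active piece at $x$. If the piece is new, add it to $F$ and repeat. Otherwise, for all $x'\in S$,

$$f(x)=\max_{p\in F}p(x)\le\max_{p\in F}p(x')\le f(x'),$$

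so $x$ is a global minimum. Including a last evaluation at $x$, this takes at most $N+2$ evaluations and $O(N\nu d\log N)$ bits.

With less storage we apply this method to small regions. When the store overflows, a sample of its contents is used to choose better regions.

### 3.2 *Reduction to a Covering Problem*

Let $g=d\nu N^{2d}$ and $\Gamma=\{0,1/g,\dots,1\}^n$. On $S$, every piece has Lipschitz constant at most $d\nu N^d$ for the maximum norm. A minimum of $f$ over $\Gamma$ is therefore $N^{-d}$-minimal.

The values of pieces on $\Gamma$ are multiples of $g^{-d}$ of absolute value at most $\nu N^d$. A *level* is an odd multiple $\theta$ of $g^{-d}/2$ with $|\theta|\le\nu N^d+1$. For a given level we write

$$\tilde p=2g^d(p-\theta).$$

On $\Gamma$ this polynomial takes odd integer values.

Choose an integer $b\ge\max\{L,\nu,1800d\}$ such that the numbers of pieces, of levels and of points of $\Gamma$ are each at most $2^b$, and such that $|\tilde p|<2^b$ on $\Gamma$ for all pieces and levels. We can take $b\le L^c$, where $c$ depends only on $d$.

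**Definition 3.1:** At level $\theta$, a piece $p$ *covers* $x\in\Gamma$ if $p(x)>\theta$. It *crosses* a set $\Delta\subset\Gamma$ if it covers some, but not all, points of $\Delta$. □

The *covering problem* is to find an $x\in\Gamma$ with $f(x)<\theta$, or to establish that the pieces of $P$ cover $\Gamma$. Bisection over the levels finds a minimum of $f$ over $\Gamma$ by solving at most $b$ covering problems.

### 3.3 *Generation of Cells*

Fix a level and an integer $r\ge2$, and put $B=(rb^4)^n$.

**Definition 3.2:** For a list $Q$ of $16rb$ pieces, repetitions allowed, and a point $z\in\Gamma$, let

$$\operatorname{cell}(Q,z)=\Big\{x\in\Gamma:\ \Big|\frac{\tilde p(x)}{\tilde p(z)}-1\Big|\le\frac1{2b}\ \text{ for all }p\in Q\Big\}. \tag{3.1}$$

These sets, and $\Gamma$ itself, are the *cells*. □

There are at most $2^{b(16rb+1)}+1\le2^{17rb^2}$ cells.

We use the theorem of Warren [1968] in the form given by Alon [1995]: *if $u\ge n$ real polynomials in $n$ variables have degree at most $d$, then their vector of signs, an element of $\{-,0,+\}^u$, takes at most $(8edu/n)^n$ values on $\mathbb R^n$.*

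**Lemma 3.2:** *For every nonempty $U\subset\Gamma$ and every set $F$ of pieces, there is a cell that contains at least $|U|/B$ points of $U$ and is crossed by at most $|F|/(4r)$ members of $F$.*

**Proof:** If $F$ is empty, take $\Gamma$. Otherwise let $\rho=16rb$. Independently draw $z$ uniformly from $U$ and $p_0,p_1,\dots,p_\rho$ uniformly from $F$. Put $Q=(p_1,\dots,p_\rho)$. We show that $\operatorname{cell}(Q,z)$ violates each of the two requirements with probability at most $\frac14$.

*Crossing.* Condition on $z$ and put $v_i=\tilde p_i/\tilde p_i(z)$, so that $v_i(z)=1$. Call an index $i$ *redundant* if $v_i$ is a linear combination, with coefficients in $[-1,1]$, of at most $\nu$ polynomials $v_j$ with $j\ne i$.

From $v_0,\dots,v_\rho$ select a basis of their span whose determinant, in some fixed coordinates, has the largest absolute value. By Cramer's rule, every index outside this basis is redundant. So at most $\nu$ indices are not redundant. By symmetry, index 0 fails to be redundant with probability at most $\nu/(\rho+1)\le1/(16r)$.

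Suppose that 0 is redundant, say $v_0=\sum c_jv_j$. Evaluation at $z$ gives $\sum c_j=1$. For every $x$ in the cell we then have

$$|v_0(x)-1|=\Big|\sum c_j\big(v_j(x)-1\big)\Big|\le\frac\nu{2b}\le\frac12.$$

Hence $\tilde p_0$ has constant sign on the cell, and $p_0$ does not cross it. The expected fraction of $F$ that crosses the cell is therefore at most $1/(16r)$. By Markov's inequality it exceeds $1/(4r)$ with probability at most $\frac14$.

*Size.* Condition on $Q$. Classify the points of $\Gamma$ by the signs of the polynomials

$$\tilde p\pm\Big(1+\frac1{2b}\Big)^i,\qquad p\in Q,\quad i=0,\dots,2b^2.$$

On $\Gamma$ we have $1\le|\tilde p|<2^b\le(1+\frac1{2b})^{2b^2}$. So if $x$ and $z$ are in the same class, then $\tilde p(x)/\tilde p(z)$ lies between $(1+\frac1{2b})^{-1}$ and $1+\frac1{2b}$. The class of $z$ is thus contained in $\operatorname{cell}(Q,z)$.

The number of listed polynomials is between $n$ and $80rb^3$. By Warren's theorem and $n\ge2$, there are at most $(900drb^3)^n\le B/4$ classes. The classes that have fewer than $|U|/B$ points of $U$ together hold at most a quarter of $U$. So $z$ falls in such a class with probability at most $\frac14$. □

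### 3.4 *Parameters and Procedure*

The parameters are chosen as follows.

– *Capacity.* Let $s$ be the largest power of two with $s\le M/(2b)$, and put $Z=8N/s$. Then $16\le Z\le32bN/M$.

– *Height.* Let $h=\lceil\delta\log Z/(5\log b)\rceil$. Then $1\le h\le b$.

– *Reduction factor.* Let $r$ be the smallest power of two with $r\ge Z^{1/h}$. Then $2\le r\le2Z^{1/h}\le2b^{5/\delta}$.

– *Batch size.* Let $k$ be the smallest power of two with $k\ge200rb^3$. Put $k_0=s$, and $k_i=4rk$ for $i\ge1$.

The numbers $b,r,k$ are bounded by powers of $L$ whose exponents depend only on $d$ and $\delta$. For large enough $C$, the assumption $\Lambda\le M\le N$ therefore ensures that $s$ is a positive integer and that

$$8rkb^2\le M/2,\qquad4k\le s\le2^b,\qquad r\le2^b. \tag{3.2}$$

Next we choose independent random maps $\chi_1,\dots,\chi_h$ from pieces to $\{0,1\}$. Encode the pieces as distinct elements of the field with $2^b$ elements. For each $i$, draw a uniformly random polynomial of degree less than $k/4$ over this field. Put $\chi_i(p)=1$ if the first $\log(k_{i-1}/(4k))$ bits of its value at $p$ are zero, and $\chi_i(p)=0$ otherwise. The values of $\chi_i$ are $(k/4)$-wise independent, and

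$$\Pr\{\chi_i(p)=1\}=4k/k_{i-1}. \tag{3.3}$$

Each map is stored in $kb/4$ bits.

The covering problem is handled by the call SEARCH$(\Gamma,h)$. Below, "first" refers to orderings fixed in advance, and "halt" ends all calls for the current level.

```
PROCEDURE SEARCH(Δ, i);
begin F := ∅;
  if i = 0 then
    while some point of Δ is covered by no piece of F do
    begin x := the first such point;
      p := an active piece at x;                 {one evaluation}
      if p does not cover x then halt with "found x";
      if p covers all of Δ then return "covered";
      add p to F;
      if |F| = s then return "overflow F"
    end
  else
  begin U := Δ;
    while U ≠ ∅ do
    begin Δ' := Δ ∩ (the first cell satisfying Lemma 3.2 for U, F);
      call SEARCH(Δ', i-1);
      if it returns "covered" then U := U \ Δ'
      else                                       {it returns "overflow E"}
      begin E' := {p ∈ E : χ_i(p) = 1};
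        if |E'| < 2k then halt with "failure";
        add the first k pieces of E' \ F to F;
        if |F| = 4rk then return "overflow F"
      end
    end
  end;
  return "covered"
end.
```

An overflow of the outermost call also counts as a failure.

### 3.5 *Analysis of the Algorithm*

**Lemma 3.3:** *The procedure is well defined and has the following properties.*

*(a) The messages "found" and "covered" are correct.*

*(b) An overflow of SEARCH$(\Delta,i)$ consists of exactly $k_i$ pieces of $P$. Each of them crosses $\Delta$ and has $\chi_1(p)=\dots=\chi_i(p)=1$.*

*(c) SEARCH$(\Delta,i)$ makes at most $s(2bB)^i$ evaluations.*

**Proof:** We use induction on $i$. Let $i=0$. If the active piece does not cover $x$, then $f(x)<\theta$. A piece that is added to $F$ covers $x$ but not all of $\Delta$, so it is new and it crosses $\Delta$. Every evaluation either ends the call or enlarges $F$. This gives (a)–(c).

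Let $i\ge1$. At each recursive call $|F|<4rk$. By Lemma 3.2, fewer than $k$ members of $F$ cross the chosen cell, and so fewer than $k$ cross its subset $\Delta'$. By induction, all members of $E$ cross $\Delta'$. Hence $|E'|\ge2k$ implies $|E'\setminus F|\ge k$, and the insertion is possible. The inserted pieces also cross $\Delta\supset\Delta'$. This proves (b).

Points leave $U$ only when they are known to be covered, which proves (a).

At most $4r$ recursive calls overflow. Each call that returns "covered" multiplies $|U|$ by at most $1-1/B$. There are at most $bB$ such calls, because $2^be^{-b}<1$. At most one call halts. The number of recursive calls is thus at most $bB+4r+1\le2bB$, and (c) follows. □

For the failure probability we use an inequality of Bellare & Rompel [1994]: *let $t\ge4$ be even, let $Y$ be a sum of $t$-wise independent variables with values in $[0,1]$, and let $\mu=\mathbb EY$. Then for $a>0$,*

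$$\Pr\{|Y-\mu|\ge a\}\le8\Big(\frac{t\mu+t^2}{a^2}\Big)^{t/2}. \tag{3.4}$$

**Lemma 3.4:** *For every instance, with probability at least $\frac34$, SEARCH$(\Gamma,h)$ fails at no level.*

**Proof:** Every region passed to the procedure is an intersection of $h$ cells, some of which may be $\Gamma$. For each level there are at most $2^{17rb^3}$ such regions.

Fix a level, such a region $\Delta'$, and an index $i\in\{1,\dots,h\}$. Consider SEARCH$(\Delta',i-1)$ in isolation. Its outcome depends on $\chi_1,\dots,\chi_{i-1}$, but not on $\chi_i$. Condition on the former maps.

If the outcome is an overflow $E$, then $|E|=k_{i-1}$, and $|E'|$ has mean $4k$ by (3.3). Taking $t=k/4$ and $a=2k$ in (3.4), we obtain

$$\Pr\{|E'|<2k\}\le8\,(17/64)^{k/8}\le8\cdot2^{-25rb^3}.$$

Now sum over all levels, indices and regions. This covers the regions that the algorithm selects adaptively. The message "failure" occurs with probability at most

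$$2^b\cdot b\cdot2^{17rb^3}\cdot8\cdot2^{-25rb^3}\le\tfrac18.$$

By Lemma 3.3(b), an overflow of the outermost call, at any level, requires $4rk$ pieces of $P$ with $\chi_1(p)=\dots=\chi_h(p)=1$. The expected number of such pieces is at most

$$N\cdot\frac{4k}s\cdot r^{-(h-1)}=4rk\cdot\frac N{sr^h}\le\frac{4rk}8.$$

By Markov's inequality, this second kind of failure also has probability at most $\frac18$. □

**Lemma 3.5:** *The algorithm needs at most $M$ bits between evaluations.*

**Proof:** The sets $\Delta$ and $U$ are not stored. For each active call with $i\ge1$ we store $F$ in order of insertion. For each size that $F$ has had, we also store the number of messages "covered" received while $F$ had that size.

Given $\Delta$, this record allows the loop to be replayed without evaluations, because each cell is a fixed function of $U$, $F$ and the level. The replay yields the current $U$ and $\Delta'$. Starting from $\Gamma$, we thus recover the regions of all active calls.

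A record has at most $4rk$ pieces and $4r$ counters. Each counter is at most $bB\le2^{6b^2}$, so it fits in $k$ bits. The record, its length and the map $\chi_i$ together take at most $6rkb$ bits.

The call with $i=0$ keeps at most $s$ pieces. Its counter, the bisection interval and the best point found take at most $6b$ further bits. Since $h\le b$, the total is at most $sb+8rkb^2$. By (3.2) and the choice of $s$, this is at most $M$. □

**Proof of Theorem 2.1(ii):** Perform the bisection of Section 3.2 and end with an evaluation at the best point found. That evaluation is repeated if the run ends early. Lemmas 3.3(a) and 3.4 give the probability of success, and Lemma 3.5 gives the storage.

It remains to count evaluations. Since $n\ge2$, $b\ge8$ and $r\le2Z^{1/h}$,

$$2bB\le(rb^5/2)^n\le(Z^{1/h}b^5)^n.$$

The choice of $h$ gives $b^{5h}\le b^5Z^\delta$. By Lemma 3.3(c),

$$T\le1+bs(2bB)^h\le M\,b^{5n}Z^{(1+\delta)n}\le(2^{10}b^7)^n\,M\,(N/M)^{(1+\delta)n}.$$

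Since $b\le L^c$, this implies (2.3) for large enough $C$. □

## 4. COMPARISON OF METHODS

In this section $d=2$ and $\varepsilon=\frac12$. Let $T^*$ be the least number of evaluations with which an algorithm with storage $M$ succeeds on every instance with probability at least $\frac34$. The statements hold for either kind of answer.

**Corollary 4.1:** *Let $N\to\infty$ and $n=N^{o(1)}$; in particular, $n$ may be fixed. If $M=\lfloor N^\alpha\rfloor$ with $0<\alpha<1$ fixed, then*

$$\log T^*=(1+o(1))\,\big(n-\alpha(n-1)\big)\log N. \tag{4.1}$$

*If $M=N^{o(1)}$, then $\log T^*\ge(1-o(1))\,n\log N$.*

**Proof:** For fixed $\delta$ we have $\log\Lambda=o(\log N)$. Take logarithms in (2.2) and (2.3), and then let $\delta$ tend to zero. □

*table 4.1 Worst-case number of evaluations for $N$ quadratics, with $n=N^{o(1)}$:*

| storage in bits | method | evaluations |
|---|---|---|
| $N^{o(1)}$ | any method | at least $N^{(1-o(1))n}$ |
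| $N^\alpha$, $0<\alpha<1$ | best possible, attained in Section 3 | $N^{(1+o(1))(n-\alpha(n-1))}$ |
| $O(Nn^2\log N)$ | exchange method | at most $N+2$ |

An implementation of the algorithm of Dekkers & Aarts [1988] keeps a few points, a quasi-Newton matrix and some running statistics. With $O(n^2)$ words of $N^{o(1)}$ bits each, it belongs to the first row. So does every variant with another cooling schedule, generation mechanism or local search, as long as its storage is of that size.

The separation persists when the number of pieces is only polynomial in the dimension.

**Corollary 4.2:** *There is an absolute integer constant $c_0$ with the following property. Fix an integer $a\ge1$, and let $N=n^{a+c_0}$ with $n$ large. Then $T^*\ge n^n$ for $M=n^a$, whereas $T^*\le N+2$ for $M=n^{a+c_0+3}$.*

**Proof:** Use (2.2) with $\delta=\frac12$ and take $c_0\ge4C+2$. For large $n$ we have $\Lambda\le n^{2C}$, so $(N/M)^{1/2}/\Lambda\ge n$. The second assertion follows from the exchange method. □

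## 5. CONCLUSION AND DISCUSSION

For maxima of polynomials, negligible storage has a price that no refinement of the algorithm can avoid. The dependence is gradual. In the range of Theorem 2.1, and up to its error factors, multiplying the storage by $\beta$ divides the number of evaluations by $\beta^{n-1}$.

Three limitations should be kept in mind.

– The results concern the worst case, and the hard functions are not smooth. They do not conflict with the good performance of annealing on the usual test functions.

– Only evaluations and the data kept between them are counted. This makes the lower bound stronger. It also means that the algorithm of Section 3 is not a practical one, since its intermediate computations are very large.

– The factor $\Lambda^n$ does not affect the exponent (4.1). It does matter when $n$ is large and $N/M$ is only a small power of $n\log N$.

It remains open to close the gap in that last range, and to decide whether (2.3) can be attained when running time and working space are charged as well.
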